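# THE PRICE OF CROSS-UNIT CURVATURE: EXACT APPROXIMATION THRESHOLDS FOR FISHER-QUADRATIC BIT ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

BlockFAMQ assigns precisions by minimizing a sum of per-unit Fisher costs. If the full Fisher quadratic is within a factor $1\pm\rho$ of that sum on every feasible assignment, its approximation ratio under exact calibration is $(1+\rho)/(1-\rho)$. We determine how far this ratio can be improved by a polynomial-time allocator that receives the entire Fisher matrix. Assuming $\mathrm P\ne\mathrm{NP}$, the threshold over arbitrary finite candidate banks is
$$\frac{\min\{1+\rho,\;2-\rho\}}{1-\rho}.$$
Discarding all cross-unit terms is therefore worst-case optimal exactly when $\rho\le 1/2$. If the block approximation holds as a matrix inequality, the threshold is $1/(1-\rho)$, even with only two-bit and four-bit round-to-nearest candidates. Both improvements come from one deterministic algorithm that respects the byte cap exactly. For every positive-semidefinite Fisher matrix, its quadratic loss is at most $1+\varepsilon$ times the loss plus the block score of any feasible assignment. Lowering the coefficient of the block score to any constant below one is NP-hard.

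## 1 INTRODUCTION

A discarded interaction is worth measuring only if an allocator can use it. BlockFAMQ (Anonymous, 2027) keeps the interactions inside each allocation unit, and its authors show that diagonal information cannot replace them. It drops the interactions between units. Their Theorem 6 bounds the resulting loss by a factor $(1+\rho)/(1-\rho)$, apart from calibration error, where $\rho$ bounds the cross-unit terms relative to the block score.

The dropped information is already at hand. BlockFAMQ computes a gradient–residual product for every token and candidate and accumulates its square. Averaging pairwise products of the same numbers gives the empirical interaction between any two candidates. What remains is a computational question: how much better can an efficient allocator do with all of these interactions?

The answer changes at $\rho=1/2$. The block condition confines the loss to a window of width $2\rho$ block scores. We show that an efficient allocator can come within one block score of the optimum and, in the worst case, no closer. The smaller of these two allowances determines the threshold.

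Table 1: Worst-case ratios for the Fisher quadratic. Thresholds are infima over polynomial-time allocators and assume $\mathrm P\ne\mathrm{NP}$. Section 3 defines the conditions.

| Block condition | Block allocator | Threshold | Widths in the hard instances |
|---|---|---|---|
| Feasible-set (that of BlockFAMQ) | $\frac{1+\rho}{1-\rho}$ | $\frac{\min\{1+\rho,2-\rho\}}{1-\rho}$ | a constant number, depending on $\rho$ and the accuracy |
| Saturated (weaker) | $\frac{1+\rho}{1-\rho}$ | $\frac{\min\{1+\rho,2-\rho\}}{1-\rho}$ | 2 and 4 bits |
| Matrix (stronger) | $\frac{1+\rho}{1-\rho}$ | $\frac{1}{1-\rho}$ | 2 and 4 bits |

The paper makes three contributions. We give an allocator for the full quadratic under arbitrary integer byte costs; at $\rho=0.9$ it lowers the guarantee from $19$ to $11+\varepsilon$, or to $10+\varepsilon$ under the matrix condition. We prove matching NP-hardness for every rational $\rho\in(0,1)$ and every row of Table 1. We realize the hard instances by round-to-nearest quantization of Gaussian models, where predictive KL equals the quadratic. The lower bounds therefore also cover direct candidate KL, shortlist refinement, and every other polynomial-time search over jointly quantized checkpoints.

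## 2 RELATED WORK

CLADO formulates allocation with cross-layer terms as an integer quadratic program and passes it to a general solver (Deng et al., 2025). CASA follows a knapsack solution with local search (Yoshida & Ichikawa, 2026). Appendix G.3 of that work gives a two-module example in which self-costs tie and the loss ratio diverges as $\rho\to1$. Kim & Kratsios (2026) bound the error of an additive rule by a mixed-curvature envelope and give a lower bound for rules that see a block only through its infinitesimal jet. Theorem 4 of Anonymous (2027) is a lower bound for rules that see only Fisher diagonals. These lower bounds restrict the allocator's information. Ours give it the complete model and restrict only its running time. Lin et al. (2026) prove a condition-number barrier for sparse least squares, which concerns support size and assumes the Small-Set Expansion Hypothesis.

Our allocator combines classical tools: diagonal convexification (Hammer & Rubin, 1970), rounding of convex quadratic assignment relaxations (Skutella, 2001), pipage rounding (Ageev & Sviridenko, 2004), and partial enumeration (Sahni, 1975). Applying our pipage argument to an arbitrary pair of units would lose two block scores. Choosing the pair by angle brings the loss down to the optimal one.

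The reduction starts from Smooth Label Cover and its encoding as a linear subspace (Guruswami et al., 2012; Briët et al., 2015). Lemma 8 is their decoding argument, included for completeness. The gadgets are folded long codes (Bellare et al., 1998). A known obstacle for cardinality constraints is that a solution can concentrate on a few gadgets (Raghavendra et al., 2012). We handle it by averaging gadgets over many geometrically spaced densities.

## 3 CANDIDATE BANKS AND BLOCK CONDITIONS

**The allocation problem** We use the model of Anonymous (2027). The coordinates are divided into units $u=0,\dots,U$. Candidate $b$ of unit $u$ has a rational residual $e_u(b)$ and an integer byte cost $m_u(b)$. Unit zero has a single candidate, which holds all fixed tensors and bytes. An assignment $\mathbf b=(b_u)$ is feasible if $\sum_u m_u(b_u)\le M$, and we assume that one exists. Write $N$ for the total number of candidates and $\iota_u$ for insertion into checkpoint coordinates.

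The input includes a rational Fisher matrix $F\succeq0$, with block-diagonal part $F_{\mathrm B}$. Put $v_{ub}=(F/2)^{1/2}\iota_ue_u(b)$ and call $\|v_{ub}\|^2$ the block cost of the candidate. The full quadratic and the block score are
$$Q(\mathbf b)=\Big\|\sum_u v_{ub_u}\Big\|^2,\qquad Q_{\mathrm B}(\mathbf b)=\sum_u\|v_{ub_u}\|^2. \tag{1}$$
Our algorithms use only the inner products of these vectors, which are rational. An allocator has ratio $T$ if it always returns a feasible $\widehat{\mathbf b}$ with $Q(\widehat{\mathbf b})\le T\,Q(\mathbf b^\star)$, where $\mathbf b^\star$ is a feasible minimizer of $Q$. The *block allocator* minimizes $Q_{\mathrm B}$.

**Three forms of the block approximation** Call a feasible assignment *saturated* if no single unit can move to a candidate of smaller block cost without exceeding the cap. Every minimizer of $Q_{\mathrm B}$ is saturated.

**Assumption 1** (Feasible-set condition)**.** *Every feasible assignment satisfies $(1-\rho)Q_{\mathrm B}\le Q\le(1+\rho)Q_{\mathrm B}$.*

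**Assumption 2** (Saturated condition)**.** *The lower inequality in Assumption 1 holds for every feasible assignment, and the upper inequality holds for every saturated assignment.*

**Assumption 3** (Matrix condition)**.** *$(1-\rho)F_{\mathrm B}\preceq F\preceq(1+\rho)F_{\mathrm B}$.*

Assumption 1 is the hypothesis of the BlockFAMQ guarantee with zero calibration error. It follows from Assumption 3 and implies Assumption 2.

**Theorem 1** (Approximation thresholds)**.** *Fix a rational $\rho\in(0,1)$ and $\varepsilon>0$. Define*
$$T_1=T_2=\frac{\min\{1+\rho,2-\rho\}}{1-\rho},\qquad T_3=\frac1{1-\rho}.$$
*For $i=1,2,3$, the following hold on instances satisfying Assumption $i$.*

*(a) A deterministic polynomial-time allocator has ratio $T_i+\varepsilon$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time allocator has ratio $T_i-\varepsilon$.*

*Part (b) holds for Gaussian location models with $F\succ0$ and round-to-nearest candidates. For $i=2,3$, it holds with equal-sized units and widths $\{2,4\}$. For $i=1$, the number of widths is bounded in terms of $\rho$ and $\varepsilon$.*

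The block allocator itself does no better than $(1+\rho)/(1-\rho)$ under any of the three assumptions. In the manner of Yoshida & Ichikawa (2026), take two scalar units with equal-byte residuals $\pm1$ and $F=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$. Then $Q_{\mathrm B}=1$ and $Q=1\pm\rho$. Shrinking the positive residuals slightly makes a bad assignment the unique block optimum.

## 4 A FULL-QUADRATIC ALLOCATOR

**Theorem 2** (Within one block score)**.** *Fix $\varepsilon>0$. Given an instance and a rational $\alpha\in[0,1]$ with $F\succeq\alpha F_{\mathrm B}$, a deterministic polynomial-time algorithm returns a feasible $\widehat{\mathbf b}$ with*
$$Q(\widehat{\mathbf b})\le(1+\varepsilon)\min_{\mathbf b\ \mathrm{feasible}}\big[Q(\mathbf b)+(1-\alpha)Q_{\mathrm B}(\mathbf b)\big]. \tag{2}$$
*The choice $\alpha=0$ is valid for every instance.*

### 4.1 RELAX WITH THE ROUNDING VARIANCE INCLUDED

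Let $\mathcal P$ be the polytope of $x\ge0$ with $\sum_bx_{ub}=1$ for each $u$ and $\sum_{u,b}m_u(b)x_{ub}\le M$. Its integral points are the feasible assignments. With $v_u(x)=\sum_bx_{ub}v_{ub}$, define
$$Q(x)=\Big\|\sum_uv_u(x)\Big\|^2,\qquad B(x)=\sum_u\|v_u(x)\|^2,\qquad C(x)=\sum_{u,b}x_{ub}\|v_{ub}\|^2.$$
On $\mathcal P$, the difference $C-B\ge0$ is the variance of independent rounding. At an assignment, $B=C=Q_{\mathrm B}$. For an integer $r\ge1$, define the relaxation and the rounding potential
$$R=Q-\alpha B+C,\qquad \Psi=Q+(1+1/r)(C-B).$$
Since $F\succeq\alpha F_{\mathrm B}$, the quadratic form $Q-\alpha B$ is positive semidefinite. Thus $R$ is convex and $R\ge C$. At an assignment, $R$ equals the bracket in Equation (2). On $\mathcal P$,
$$Q\le\Psi\le R+C/r\le(1+1/r)R. \tag{3}$$

### 4.2 EXCHANGE BYTES BETWEEN WELL-CHOSEN UNITS

Call a unit *fractional* if $x$ gives positive weight to at least two of its candidates.

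**Lemma 3** (Rounding under the exact cap)**.** *Let $x\in\mathcal P$ be rational. Suppose every positive-weight candidate of a fractional unit has block cost at most $c$. In polynomial time one can find a feasible $\widehat{\mathbf b}$ with*
$$\sqrt{Q(\widehat{\mathbf b})}\le\sqrt{\Psi(x)}+2r\sqrt c.$$

*Proof.* While more than $r$ units are fractional, select $r+1$ of them. In each, choose two positive-weight candidates and let $d_u$ be the difference of their coordinate vectors. We find a byte-preserving direction $d$ along which $\Psi$ is concave.

If the two candidates of some selected unit have equal bytes, take $d=d_u$. The coefficient of $t^2$ in $\Psi(x+td)$ is $-\|v_u(d_u)\|^2/r\le0$.

Otherwise, divide each $d_u$ by its signed byte difference, so that it adds one byte, and put $a_u=v_u(d_u)$. Some pair $u\ne w$ satisfies
$$\langle a_u,a_w\rangle\ge-\|a_u\|\|a_w\|/r.$$
This is immediate if some $a_u=0$. If none is zero and every pair failed, the sum of the $r+1$ normalized vectors would have negative squared norm. Take $d=d_u-d_w$. The coefficient of $t^2$ is
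$$\|a_u-a_w\|^2-(1+1/r)\big(\|a_u\|^2+\|a_w\|^2\big)\le-\frac{(\|a_u\|-\|a_w\|)^2}{r}\le0.$$

In both cases, $\{t:x+td\ge0\}$ is a compact interval with zero in its interior. By concavity, moving to the better endpoint does not increase $\Psi$. The move stays in $\mathcal P$ and strictly shrinks the support of $x$, so there are at most $N$ moves. Each multiplies a common denominator of $x$ by at most two byte differences. Bit lengths therefore remain polynomial.

Finally, give each remaining fractional unit its positive-weight candidate with the fewest bytes. The result is feasible. At most $r$ of the vectors $v_u(x)$ change, each by at most $2\sqrt c$. The triangle inequality and $Q\le\Psi$ finish the proof. □

### 4.3 FIX THE EXPENSIVE CANDIDATES FIRST

*Proof of Theorem 2.* Set $r=\lceil3/\varepsilon\rceil$ and $h=16r^4$. If there are at most $h$ units, enumerate all assignments. Otherwise, enumerate the at most $N^h$ ways to fix one candidate in each of $h$ units. For each choice, let $c$ be the smallest of the $h$ block costs, and delete all candidates of cost above $c$ from the other units.

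If the restricted polytope is nonempty, minimize $R$ over it and apply Lemma 3. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). Return the assignment of smallest $Q$ found.

Fix a feasible $\mathbf b$ and consider the choice consisting of its $h$ costliest candidates. The restricted polytope contains $\mathbf b$, and $c\le Q_{\mathrm B}(\mathbf b)/h\le R(\mathbf b)/h$. Equation (3) gives
$$\sqrt{Q(\widehat{\mathbf b})}\le\Big(\sqrt{1+1/r}+\frac{2r}{\sqrt h}\Big)\sqrt{R(\mathbf b)}\le(1+1/r)\sqrt{R(\mathbf b)}.$$
Since $(1+1/r)^2\le1+3/r\le1+\varepsilon$, Equation (2) follows. □

*Proof of Theorem 1(a).* It suffices to obtain ratio $(1+\varepsilon)T_i$ for every $\varepsilon>0$. All three assumptions give $Q_{\mathrm B}(\mathbf b^\star)\le Q(\mathbf b^\star)/(1-\rho)$. Theorem 2 with $\alpha=0$ therefore gives ratio $(1+\varepsilon)(2-\rho)/(1-\rho)$. Under Assumption 3, the choice $\alpha=1-\rho$ gives $(1+\varepsilon)/(1-\rho)$.

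The remaining branch is the BlockFAMQ bound, made polynomial-time by standard cost rounding. Guess the largest cost $c$ in a block optimum and delete costlier candidates. If $c>0$, round costs up to multiples of $\varepsilon c/(U+1)$. Dynamic programming finds the fewest bytes for each rounded total, and hence minimizes $Q_{\mathrm B}$ within a factor $1+\varepsilon$. At most $N$ cost-reducing single-unit moves then make the assignment saturated. Assumption 2 gives
$$Q(\widehat{\mathbf b})\le(1+\rho)(1+\varepsilon)Q_{\mathrm B}(\mathbf b^\star)\le(1+\varepsilon)\frac{1+\rho}{1-\rho}Q(\mathbf b^\star).\qquad\square$$

## 5 WHAT NO EFFICIENT ALLOCATOR CAN RECOVER

The lower bounds hide a set of residuals that cancel one another. The next proposition supplies the subspace in which they cancel; its proof is in Appendix A. A *transversal* of a partition contains exactly one element of each group.

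**Proposition 4** (Hidden transversal)**.** *For every rational $\delta\in(0,1/2)$, there is an integer $q$ for which the following problem is NP-hard. The input is a set $X$, partitioned into $k\ge1/\delta$ groups of size at most $q$, and a rational orthogonal projection $P$ on $\mathbb R^X$ with diagonal entries at most $\delta$. The task is to distinguish two cases.*

*YES: Some transversal $S$ has $\|P\mathbf 1_S\|^2\ge(1-\delta)k$.*

*NO: Every $S\subseteq X$ with $|S|\le k/\delta$ has $\|P\mathbf 1_S\|^2\le\delta k$.*

**Lemma 5** (Realization by rounding)**.** *Let $X$ be partitioned as above, and let $H\succ0$ be a rational matrix indexed by $X$. In polynomial time one can construct two Gaussian location instances with round-to-nearest candidates. In both, assignments correspond to sets $S\subseteq X$, and*
$$\mathrm{KL}=Q(S)=\mathbf 1_S^\top H\mathbf 1_S,\qquad Q_{\mathrm B}(S)=\sum_{x\in S}H_{xx}. \tag{4}$$

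*(a) The first has widths $\{2,4\}$, units of eight coordinates, and $F=64\,H\otimes I_8$. Its feasible sets are those with $|S|\ge k$, and its saturated sets are those with $|S|=k$.*

*(b) The second has at most $q$ widths. Its feasible sets are the transversals.*

*Proof.* The model $\mathcal N(\theta,F^{-1})$ has Fisher matrix $F$, and a residual $e$ gives KL exactly $\frac12e^\top Fe$. At width $b$, we round to the nearest multiple of $2^{-b}$. Unit zero is empty.

For (a), create one unit per element of $X$, with all eight weights equal to $1/16$. The four-bit candidate is exact and takes four bytes. The two-bit candidate has residual $-\mathbf 1/16$ and takes two bytes. Let $S$ be the set of two-bit units and put $M=4|X|-2k$. Equation (4) holds because $\frac12\cdot64\cdot8/16^2=1$. The cap is equivalent to $|S|\ge k$. Since $H_{xx}>0$, a cost-reducing move exists exactly when $|S|>k$.

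For (b), create one unit per group. A group of size $g$ receives eight copies of the weight vector $(4^{-i-1})_{i=1}^g$, and its $j$th element corresponds to width $2j$. At this width, weight $i$ equals $4^{j-i-1}$ steps. It is an exactly representable signed code if $i<j$, and it rounds to zero if $i\ge j$. The $g$ residual vectors of one copy thus form an invertible triangular matrix.

Let $E$ be the direct sum of these matrices and set $F=\frac14(E^{-\top}HE^{-1})\otimes I_8$. A transversal $S$ has residual $(E\mathbf 1_S)\otimes\mathbf 1_8$, which gives Equation (4). Choose $M$ large enough to admit every assignment. □

*Proof of Theorem 1(b).* Take an instance of Proposition 4 with $\delta<\frac12\min\{\rho,1-\rho\}$.

*Assumption 3.* Apply Lemma 5(a) to $H=I-\rho P$. Its diagonal part $D$ satisfies $(1-\rho\delta)I\preceq D\preceq I$. Since $(1+\rho)(1-\rho\delta)\ge1$,
$$(1-\rho)D\preceq(1-\rho)I\preceq H\preceq I\preceq(1+\rho)D.$$
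Hence Assumption 3 holds. In the YES case, some feasible $S$ has
$$Q(S)\le(1-\rho+\delta)k,\qquad Q_{\mathrm B}(S)\le k. \tag{5}$$
In the NO case, every feasible $S$ has
$$Q(S)\ge(1-\delta)k. \tag{6}$$
For $k\le|S|\le k/\delta$, this follows from the NO promise. For larger sets, $Q(S)\ge(1-\rho)k/\delta\ge k$. The quotient of the two bounds on $Q$ tends to $T_3$ as $\delta\to0$.

*Assumptions 1 and 2.* Put
$$\rho'=\rho-2\delta,\qquad \lambda=\min\{2\rho',1-\delta\},\qquad \mu=\lambda-\rho',\qquad H=I-\lambda P+\frac\mu k\mathbf 1\mathbf 1^\top.$$
Then $0<\mu\le\rho'$ and $H\succ0$. The diagonal entries of $H$ lie in $[1-\delta,1+\delta]$, and
$$Q(S)=|S|-\lambda\|P\mathbf 1_S\|^2+\mu|S|^2/k.$$
For $|S|\ge k$,
$$Q(S)\ge(1-\lambda+\mu)|S|=(1-\rho+2\delta)|S|\ge(1-\rho)Q_{\mathrm B}(S). \tag{7}$$
For $|S|=k$,
$$Q(S)\le(1+\mu)k\le(1+\rho-2\delta)k\le(1+\rho)Q_{\mathrm B}(S).$$
The instance of Lemma 5(a) therefore satisfies Assumption 2, and that of Lemma 5(b) satisfies Assumption 1.

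In the YES case, the promised transversal is feasible in both instances and has $Q\le(1-\rho+3\delta)k$. In the NO case, every $S$ with $k\le|S|\le k/\delta$ has $Q\ge(1+\mu-\delta)k$. Larger sets have $Q\ge2k$ by Equation (7), so they obey the same bound. As $\delta\to0$,
$$\frac{1+\mu-\delta}{1-\rho+3\delta}\longrightarrow\frac{1+\min\{\rho,1-\rho\}}{1-\rho}=T_1=T_2.$$
For each $i$ and a sufficiently small fixed $\delta$, an allocator with ratio $T_i-\varepsilon$ would thus distinguish YES from NO. □

The construction explains the transition. Using the whole window of Assumption 1 requires $\lambda\approx2\rho$, while positive semidefiniteness of $I-\lambda P$ requires $\lambda\le1$. The same family of instances shows that the additive term of Theorem 2 cannot be traded for a larger multiplicative factor.

**Corollary 6** (One block score is necessary)**.** *Fix $A\ge1$ and $0\le c<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time allocator guarantees*
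$$Q(\widehat{\mathbf b})\le\min_{\mathbf b\ \mathrm{feasible}}\big[A\,Q(\mathbf b)+c\,Q_{\mathrm B}(\mathbf b)\big]$$
*on all instances with $F\succ0$ and widths $\{2,4\}$.*

*Proof.* Use $H=I-\rho P$ with $\rho=1-3\delta$. By Equation (5), the right-hand side is at most $(4A\delta+c)k$ in the YES case. For small $\delta$, this is below the NO bound in Equation (6). □

## 6 LIMITATIONS AND CONCLUSION

The thresholds are worst-case statements about a given Fisher quadratic. They do not show that trained Mamba models contain hard instances, and they do not address calibration error or the nonlinear KL remainder. The running time in Theorem 2 has exponent $O(\varepsilon^{-4})$, and we report no experiments. Without enumeration, one convex program suffices, at the price of the term $2r\sqrt c$ in Lemma 3.

The hard instances for Assumption 1 use many candidates of nearly equal block cost and a slack cap. The two-width instances have a binding cap, but reach the same threshold only under Assumption 2. For two widths under Assumption 1 itself, our results place the threshold between $T_3$ and $T_1$. These differ by at most one, and we leave the exact value open.

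For general banks under its own hypothesis, and assuming $\mathrm P\ne\mathrm{NP}$, the exactly calibrated BlockFAMQ guarantee is the best possible in polynomial time when $\rho\le1/2$. For $\rho>1/2$, cross-unit curvature lowers the numerator from $1+\rho$ to $2-\rho$, and no further.

## REPRODUCIBILITY STATEMENT

The proofs use two external results: polynomial-time exact solution of rational convex quadratic programs, and the hardness of Smooth Label Cover stated in Theorem 7. All other steps appear in Sections 4–5 and Appendix A.

## AI USE STATEMENT

An AI system derived the results and wrote the manuscript. The proofs have not been independently refereed or machine-checked.

## REFERENCES

Alexander Ageev and Maxim Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328, 2004.

Anonymous. BlockFAMQ: Realized-residual curvature for complete-checkpoint Mamba quantization. Under review at *International Conference on Learning Representations*, 2027.

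Mihir Bellare, Oded Goldreich, and Madhu Sudan. Free bits, PCPs, and nonapproximability—towards tight results. *SIAM Journal on Computing*, 27(3):804–915, 1998.

Jop Briët, Oded Regev, and Rishi Saket. Tight hardness of the non-commutative Grothendieck problem. In *IEEE Symposium on Foundations of Computer Science*, 2015. arXiv:1412.4413.

Zihao Deng, Sayeh Sharify, Xin Wang, and Michael Orshansky. Mixed-precision quantization for deep vision models with integer quadratic programming. In *Design Automation Conference*, 2025. arXiv:2307.05657.

Venkatesan Guruswami, Prasad Raghavendra, Rishi Saket, and Yi Wu. Bypassing UGC from some optimal geometric inapproximability results. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.

Peter Hammer and Abraham Rubin. Some remarks on quadratic programming with 0-1 variables. *Revue Française d'Informatique et de Recherche Opérationnelle*, 4:67–79, 1970.

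Bum Jun Kim and Anastasis Kratsios. Scalar smoothness is one point on a Besov spectrum. *arXiv preprint arXiv:2611.02037*, 2026.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

Honghao Lin, Vahab Mirrokni, and David P. Woodruff. The condition-number barrier in sparse least squares. *arXiv preprint arXiv:2608.02588*, 2026.

Prasad Raghavendra, David Steurer, and Madhur Tulsiani. Reductions between expansion problems. In *IEEE Conference on Computational Complexity*, 2012. arXiv:1011.2586.

Sartaj Sahni. Approximate algorithms for the 0/1 knapsack problem. *Journal of the ACM*, 22(1):115–124, 1975.

Martin Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM*, 48(2):206–242, 2001.

Akihiro Yoshida and Yuma Ichikawa. Beyond scalar sensitivity: Activation-aware mixed-precision LLM quantization with cross-layer refinement. *arXiv preprint arXiv:2609.25916*, 2026.

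# A PROOF OF THE HIDDEN-TRANSVERSAL GAP

## A.1 The consistency subspace

A Smooth Label Cover instance has a regular graph $(V,\mathcal E)$ and a map $\pi_{ev}:[n]\to[n']$ for each edge $e$ and endpoint $v$. A labeling $\phi:V\to[n]$ satisfies $e=(v,w)$ if $\pi_{ev}(\phi(v))=\pi_{ew}(\phi(w))$.

**Theorem 7** (Guruswami et al., 2012; Theorem 2.1 of Briët et al., 2015)**.** *For all $\zeta,\gamma>0$, there are integers $n,n'$ depending on $\zeta,\gamma$, and an integer $t$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges, even when:*

1. *for each vertex $v$ and labels $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;*
2. *every fiber of every $\pi_{ev}$ has size at most $t$;*
3. *every set of $\nu|V|$ vertices spans at least $\nu^2|\mathcal E|/2$ edges.*

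For $a=(a_v)\in(\mathbb R^n)^V$, write $\|a\|_V^2=\mathbb E_v\|a_v\|^2$, with $v$ uniform in $V$.

**Lemma 8** (Few large coordinates)**.** *For all $\beta,\xi\in(0,1)$, there is an $n$ such that it is NP-hard to distinguish the following cases for a rational subspace $\mathcal H\subseteq(\mathbb R^n)^V$.*

*YES: Some $a\in\mathcal H$ has every $a_v$ equal to a standard basis vector.*

*NO: For every $a\in\mathcal H$ with $\|a\|_V\le1$, at most a $\xi$ fraction of the vertices have $\|a_v\|_\infty>\beta$.*

*Proof.* We follow Section 3 of Briët et al. (2015). Set, in this order,
$$\ell=\frac8{\xi\beta^2},\qquad\zeta=\frac{\xi^2}{16\ell^2},\qquad t=t(\zeta),\qquad\gamma=\frac{\xi^2}{256\,t^4\ell^2}.$$
Given an instance of Theorem 7, define $\mathcal H$ by
$$\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}a_w(i)\qquad\text{for all }e=(v,w)\in\mathcal E,\ j\in[n']. \tag{8}$$
A satisfying labeling gives the YES case.

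Suppose that $a$ violates the NO conclusion. By Markov's inequality, the set
$$W=\{v:\|a_v\|_\infty>\beta,\ \|a_v\|^2\le2/\xi\}$$
has density at least $\xi/2$. It therefore spans at least $\xi^2|\mathcal E|/8$ edges. For $v\in W$, define
$$\Lambda_v=\{i:|a_v(i)|\ge\beta/2\},\qquad \Lambda'_v=\{i:|a_v(i)|\ge\beta/(4t)\}.$$
Then $1\le|\Lambda_v|\le\ell$ and $|\Lambda'_v|\le4t^2\ell$. By property 1 and a union bound, at most $\gamma(4t^2\ell)^2|\mathcal E|=\xi^2|\mathcal E|/16$ edges have an endpoint $v\in W$ at which $\pi_{ev}$ is not injective on $\Lambda'_v$. Discard these edges.

Let $e=(v,w)$ be one of the at least $\xi^2|\mathcal E|/16$ remaining edges inside $W$. Choose $i$ with $|a_v(i)|>\beta$ and put $j=\pi_{ev}(i)$. The other labels in this fiber lie outside $\Lambda'_v$, so the left side of Equation (8) has magnitude at least $3\beta/4$. On the right, at most one label lies in $\Lambda'_w$, and the others contribute at most $\beta/4$. The right fiber therefore contains a label of $\Lambda_w$.

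Label each $v\in W$ independently and uniformly from $\Lambda_v$, and label the other vertices arbitrarily. Each remaining edge is satisfied with probability at least $1/\ell^2$. Some labeling thus satisfies at least a $\zeta$ fraction of all edges, which is impossible in the negative case of Theorem 7. □

## A.2 Averaging over densities

A vector $a_v$ with small coordinates can still correlate with a sparse set, provided its norm is matched to the density of the gadget. We therefore embed the same vector at many densities. Its norm can match only a few of them.

*Proof of Proposition 4.* Set
$$\tau=\delta^2/8,\qquad m=\lceil6/\tau^2\rceil,\qquad q_j=4^{m+j}\ \ (1\le j\le m),\qquad q=q_m.$$
Apply Lemma 8 with $\beta=\tau^2$ and $\xi=\tau^2/q$, and put $K=q^{n-1}$. All these constants depend only on $\delta$.

*Construction.* For each $j\in[m]$ and $v\in V$, let the cell $X_{j,v}$ consist of $(q/q_j)^{n-1}$ disjoint copies of $\mathbb Z_{q_j}^n$. It has $Kq_j$ points. Let $X$ be the disjoint union of the cells. The groups are the orbits of $z\mapsto z+(1,\dots,1)$ within each copy. Each cell has $K$ groups of size $q_j$, so $k=mK|V|\ge1/\delta$.

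Define a linear map $L:(\mathbb R^n)^V\to\mathbb R^X$ by
$$(La)(z)=\sum_{i=1}^na_v(i)\Big(\mathbf 1\{z_i=0\}-\frac1{q_j}\Big),\qquad z\in X_{j,v}.$$
For uniform $z$ in a cell, the summands are independent and centered. Hence
$$\|La\|^2=\kappa k\|a\|_V^2,\qquad\kappa=\frac1m\sum_j\Big(1-\frac1{q_j}\Big)\ge1-\delta>\frac12.$$
Let $P$ be the orthogonal projection onto $L\mathcal H$. It is rational and computable in polynomial time. For every $y\in\mathbb R^X$,
$$\|Py\|=\max_{a\in\mathcal H,\ \|a\|_V\le1}\frac{\langle y,La\rangle}{\sqrt{\kappa k}}. \tag{9}$$
For such $a$, Cauchy–Schwarz gives $(La)(z)^2\le n\|a_v\|^2\le n|V|$. Since $K\ge n$, Equation (9) yields $P_{zz}\le n/(\kappa mK)\le2/m\le\delta$.

*YES case.* Let $a\in\mathcal H$ have $a_v$ equal to the basis vector with index $\phi(v)$. In each cell $X_{j,v}$, select the points with $z_{\phi(v)}=0$. The resulting set $S$ meets every orbit once, and
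$$\langle\mathbf 1_S,La\rangle=\sum_{j,v}K(1-1/q_j)=\kappa k.$$
Thus $\|P\mathbf 1_S\|^2\ge\kappa k\ge(1-\delta)k$.

*NO case.* Fix $a\in\mathcal H$ with $\|a\|_V\le1$. Let $Z_{j,v}$ be the value of $La$ at a uniform point of $X_{j,v}$. Every $S\subseteq X$ satisfies
$$\langle\mathbf 1_S,La\rangle\le\tau|S|+k\,\mathbb E_vY_v,\qquad Y_v=\frac1m\sum_{j=1}^mq_j\,\mathbb E\big(|Z_{j,v}|-\tau\big)_+. \tag{10}$$
Vertices with $a_v=0$ contribute nothing. For any other vertex, write $s=\|a_v\|$ and $\sigma_j=s/\sqrt{q_j}$. Since $\mathbb EZ_{j,v}^2\le\sigma_j^2$,
$$q_j\,\mathbb E\big(|Z_{j,v}|-\tau\big)_+\le q_j\sigma_j=\frac{s^2}{\sigma_j}. \tag{11}$$
In particular, $Y_v\le\sqrt q\,\|a_v\|$. By the NO promise and Cauchy–Schwarz, the vertices with $\|a_v\|_\infty>\beta$ contribute at most $\sqrt{q\xi}=\tau$ to $\mathbb E_vY_v$.

Now suppose $\|a_v\|_\infty\le\beta$. A centered Bernoulli variable with parameter $p$ has fourth moment at most $p$, so
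$$\mathbb EZ_{j,v}^4\le3\sigma_j^4+\frac1{q_j}\sum_ia_v(i)^4\le3\sigma_j^4+\beta^2\sigma_j^2.$$
The inequality $(|y|-\tau)_+\le y^4/\tau^3$ then gives
$$q_j\,\mathbb E\big(|Z_{j,v}|-\tau\big)_+\le s^2\,\frac{3\sigma_j^2+\beta^2}{\tau^3}. \tag{12}$$
Use Equation (11) when $\sigma_j\ge\tau$ and Equation (12) otherwise. Because $\sigma_{j+1}=\sigma_j/2$,
$$\sum_{j:\sigma_j\ge\tau}\frac1{\sigma_j}\le\frac2\tau,\qquad\sum_{j:\sigma_j<\tau}\frac{3\sigma_j^2}{\tau^3}\le\frac4\tau.$$
Consequently,
$$Y_v\le s^2\Big(\frac6{m\tau}+\frac{\beta^2}{\tau^3}\Big)\le2\tau\|a_v\|^2.$$

The two classes of vertices together give $\mathbb E_vY_v\le3\tau$. For $|S|\le k/\delta$, Equation (10) becomes
$$\langle\mathbf 1_S,La\rangle\le(\tau/\delta+3\tau)k\le\delta k/2.$$
By Equation (9), $\|P\mathbf 1_S\|^2\le\delta^2k/(4\kappa)\le\delta k$. □
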